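\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Is the Strongest Noise the Worst?\\ A Spectral Threshold for Distributionally Robust Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured distributionally robust optimization (DRO) for inverse problems models Gaussian noise by letting an adversary choose any covariance below a cap $M$. Against a linear reconstruction, no choice is more harmful than $M$ itself. Against nonlinear reconstructions, weaker noise can be much more harmful. We ask by what factor $\alpha$ the cap must be inflated so that, for every prior, the optimal robust risk is at most a constant times the Bayes risk under known noise of covariance $\alpha M$. We determine this factor for every forward matrix, up to universal constants, as an explicit function of its singular values. For $n$ singular values decaying like $i^{-p}$, it is of order $n^{p(2p+1)/(4p^2+3p+1)}$, which is $n^{3/8}$ for numerical differentiation. For exponentially decaying singular values it is of order $\sqrt n$. The lower bound comes from an adversary that cancels variances and correlations of the signal. The upper bound is attained by an explicit combination of Gaussian-noise posteriors.
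\end{abstract}

\section{Introduction}
In a linear inverse problem, a signal $x\in\R^n$ with prior $\mu$ has to be recovered from a measurement $v=Hx+W$. When the law of the noise $W$ is known, training with the mean squared error (MSE) aims at the posterior mean. When it is not, one can train against a family of noise laws. The structured DRO framework of van Maarschalkerwaart, Mukherjee, Brune and Carioni \cite{source} does this with families adapted to the measurement process. Its first example \cite[Example~2.1(a)]{source}, also studied numerically in \cite{padro}, is the family
\begin{equation}\label{eq:K}
K_{(x,y)}=\{\delta_x\otimes\N(Hx,\Sigma):\ \Sigma\preceq M\}.
\end{equation}

This family has a largest member, and the risk of a linear reconstruction increases with $\Sigma$. So in the linear setting, ordinary training at covariance $M$ already protects against all of \eqref{eq:K}. The risk of a nonlinear reconstruction has no such monotonicity. This raises the following question.
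\begin{quote}
\emph{How strong must a known Gaussian noise be in order to be as harmful, for every prior, as an unknown Gaussian noise of covariance at most $M$?}
\end{quote}

The answer depends on the whole spectrum of the forward operator. Suppose that $H$ is injective, and let $\omega_1\le\dots\le\omega_n$ be the squared reciprocals of the singular values of $M^{-1/2}H$. Set $\omega_i=\infty$ for $i>n$. We prove that the cap has to be inflated by a factor comparable to the smallest positive integer $a$ with
\begin{equation}\label{eq:threshold}
\omega_n+\frac1a\sum_{i=1}^n\big(\omega_{n+1-i}-a^2\omega_i\big)_+\ \le\ a^2\,\omega_{a^2}.
\end{equation}

Each term has an interpretation. A prior can store one bit in the variance of about $a^2$ well-observed coordinates. The bit is readable under known noise of variance $a$, but an adversary can erase it by lowering the noise whenever the signal is present. Storing the bit adds at most about $a^2\omega_{a^2}$ to the Bayes risk. The left-hand side measures the damage caused by its loss. The bit may be the sign of the worst-observed coordinate, which gives $\omega_n$. It may also be the common sign of many correlations between well-observed and badly observed coordinates, which gives the sum. Our upper bound shows that no other mechanism can raise the threshold by more than a constant factor.

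\paragraph{Main contributions}
\begin{enumerate}
\item We characterize the critical inflation factor for every matrix $H$, injective or not, and for every Wasserstein radius (Theorem~\ref{thm:main}). The constants are universal, and the prior only needs a finite second moment.
\item We construct a reconstruction that attains the upper bound without solving a min--max problem. It uses only posteriors for Gaussian noise of known covariance.
\item We evaluate the threshold for standard operators. It is of order $n^{3/8}$ for differentiation, $n^{3/16}$ for the planar Radon transform, and $\sqrt n$ for exponentially ill-posed problems.
\end{enumerate}

\paragraph{Organization of the paper}
Section~\ref{sec:setting} fixes the setting and states the main theorem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove its two halves, and Section~\ref{sec:app} treats specific operators. The estimate behind the upper bound is proved in Appendix~\ref{app}.

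\subsection{Related Work}
Least favorable covariances for linear estimators are a classical subject \cite{kassam,eldar}. For Gaussian nominal models, Wasserstein DRO has affine optimal estimators \cite{nguyen,zhang}, and for linear regression, martingale perturbations lead to Tikhonov regularization \cite{li}. Krainovic, Soltanolkotabi and Heckel \cite{jitter} ask whether training with added white noise can replace adversarial training. Their theory treats linear estimators, a Gaussian subspace prior and norm-bounded perturbations. The effect studied here is absent for linear estimators and for Gaussian priors (Remark~\ref{rem:linear}).

For nonlinear estimators, the closest comparison of noise models that we know is that of Prasadan and Neykov \cite{prasadan}. Their results show that Gaussian and sub-Gaussian noise give the same minimax rate for estimating a mean in a star-shaped set. This concerns $H=\Id$, where our threshold equals $1$. The comparison theorem in \cite{vanhandel} applies to convex functions of the noise, and the loss of a nonlinear reconstruction need not be convex in the noise. The cost of a misspecified noise model in spiked matrix estimation is computed in \cite{barbier}. Moitra, Perry and Wein \cite{moitra} show that seemingly helpful changes to the data can make community detection impossible. We know of no earlier result that determines, for a general forward operator, the cost of not knowing the noise covariance.

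Several of our tools are borrowed. That a Gaussian signal can be confused with a change of noise level is well known; see \cite{baraud} and, for inverse problems, \cite{grozavescu}. We use exponential weights and their localization \cite{leung,catoni}, averaging over added noise as in randomized smoothing \cite{cohen}, and the second-moment calculation for Gaussian mixtures \cite{ingster}. The ingredients specific to \eqref{eq:threshold} are the cancellation of correlations in Section~\ref{sec:lower} and the two-stage reconstruction that matches it.

\section{Structured DRO with Unknown Noise Covariance}\label{sec:setting}
Fix a nonzero matrix $H\in\R^{m\times n}$, a cap $M\succ0$ and a radius $\varepsilon\in(0,\infty]$. A \emph{prior} is a probability measure $\mu$ on $\R^n$ with finite second moment. We take the nominal distribution to be the law of $(x,Hx)$ with $x\sim\mu$, and we use the quadratic loss and transport cost.

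As in \cite{source}, we replace \eqref{eq:K} by its closed convex envelope. The adversary thus draws a matrix $\Sigma$ from a law that may depend on $x$, subject to
\begin{equation}\label{eq:adv}
0\preceq\Sigma\preceq M,\qquad \E\tr\Sigma\le\varepsilon,
\end{equation}
and then $W\sim\N(0,\Sigma)$ given $(x,\Sigma)$.

\begin{definition}
The optimal robust risk and the Bayes risk at inflation $\alpha$ are
\[
V_\varepsilon(\mu):=\inf_G\ \sup_{\eqref{eq:adv}}\ \E\|G(Hx+W)-x\|^2,\qquad
\mmse(\mu,\alpha):=\inf_G\ \E\|G(Hx+Z)-x\|^2,
\]
where $G:\R^m\to\R^n$ is Borel and $Z\sim\N(0,\alpha M)$ is independent of $x$. Their largest ratio over priors that are not point masses is
\[
\Lambda(H,\alpha):=\sup_\mu\frac{V_\varepsilon(\mu)}{\mmse(\mu,\alpha)}.
\]
\end{definition}

Since independent noise can always be added to a measurement, $\Lambda(H,\alpha)$ is nonincreasing in $\alpha$.

\begin{remark}\label{rem:linear}
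An affine map $G(v)=Av+b$ has risk $\E\|AHx+b-x\|^2+\E\tr(A\Sigma A^T)$, which is at most its risk at $\Sigma=M$. For a Gaussian prior the posterior mean is affine, so $V_\varepsilon(\mu)\le\mmse(\mu,1)$.
\end{remark}

\subsection{The Spectral Threshold}
Let $\tau_1\ge\dots\ge\tau_n\ge0$ be the singular values of $M^{-1/2}H$, padded with zeros if $m<n$. Put $\omega_i:=\tau_i^{-2}\in(0,\infty]$.

\begin{definition}
Let $a\ge1$ be an integer. If $H$ is injective and $a^2\le n$, set
\[
B(a):=\sum_{i=1}^n\big(\omega_{n+1-i}-a^2\omega_i\big)_+,\qquad
\Gamma_H(a):=\frac{\omega_n+B(a)/a}{a^2\,\omega_{a^2}}.
\]
Set $\Gamma_H(a):=0$ if $a^2>\rank H$, and $\Gamma_H(a):=\infty$ if $a^2\le\rank H<n$. The function $\Gamma_H$ is nonincreasing, and the \emph{spectral threshold} of $H$ is
\[
a(H):=\min\{a\ge1:\ \Gamma_H(a)\le1\}.
\]
\end{definition}

\begin{theorem}[Critical inflation]\label{thm:main}
There is a universal constant $C_0\ge1$ such that, for all $H$, $M$ and $\varepsilon$ as above,
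\begin{enumerate}[label=(\roman*)]
\item $\Lambda(H,\alpha)\ge\dfrac{a(H)}{1000\,\alpha}$ whenever $1\le\alpha\le a(H)/5$;
\item $\Lambda(H,\alpha)\le C_0$ whenever $\alpha\ge64\,a(H)$.
\end{enumerate}
Consequently, for every tolerance $t\ge C_0$,
\[
\frac{a(H)}{1000\,t}\ \le\ \inf\{\alpha\ge1:\ \Lambda(H,\alpha)\le t\}\ \le\ 64\,a(H).
\]
\end{theorem}

In the proofs we multiply the measurement by $M^{-1/2}$, so that the cap becomes $\Id$. This changes the form of the transport cost. The change is harmless, because the upper bound ignores the budget and the lower bound only uses that the cost is bounded and vanishes at $\Sigma=0$. We also work in singular coordinates, where
\[
v_i=y_i+W_i,\qquad y_i:=\tau_ix_i\qquad(i\le\rank H).
\]
A squared error in $y_i$ enters the loss with weight $\omega_i$. The letter $C$ denotes universal constants.

\section{Cancelling Variances and Correlations}\label{sec:lower}
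This section constructs priors for which weaker noise is more harmful.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $a:=a(H)-1$ and $L:=a/\alpha$. Then $a\ge4$, $L\ge4$ and $a\ge\frac45a(H)$. Since $\Gamma_H(a)>1$, we have $a^2\le\rank H$, so $\omega:=\omega_{a^2}$ is finite. We first ignore the budget. We construct a prior and an adversary whose Bayes risk is at least $L/567$ times the risk of an explicit estimator under white noise of variance $\alpha$.

Coordinates of $x$ that are not specified below are zero. Unspecified coordinates of the adversary's noise are independent and standard Gaussian.

\medskip\noindent\emph{Storing a bit.}
Let $\beta$ be uniform on $\{-1,1\}$, and let $J\subset\{1,\dots,a^2\}$ have $q:=\lceil a\alpha\rceil$ elements. Note that $q\le2a\alpha$ and $q\le a^2/4+1\le a^2/2-1$. Given $\beta$, independently for $j\in J$, take
\[
\begin{cases}
y_j\sim\N(0,\tfrac12)\ \text{ and independent }W_j\sim\N(0,\tfrac12),&\beta=1,\\
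y_j=0\ \text{ and }W_j\sim\N(0,1),&\beta=-1.
\end{cases}
\]
The sign $\beta$ is almost surely a function of $x$, so the adversary may use it. Under this noise, $v_J$ is standard Gaussian for both signs.

Under white noise, the variance of $v_j$ is $\alpha+\frac12$ or $\alpha$. The Hellinger affinity of these two Gaussians is $(1-(4\alpha+1)^{-2})^{1/4}$. Hence the likelihood ratio test $\hat\beta$ based on $v_J$ satisfies
\begin{equation}\label{eq:test}
\mathbb P(\hat\beta\ne\beta)\le\tfrac12\big(1-(4\alpha+1)^{-2}\big)^{q/4}\le\tfrac12e^{-L/100}\le\frac{20}{L}.
\end{equation}
Our white-noise estimator returns $0$ for $x_J$, at a cost of at most
\begin{equation}\label{eq:cost}
\frac{q\omega}{4}\le\frac{a^2\omega}{2L}.
\end{equation}

\medskip\noindent\emph{Case 1: $\omega_n\ge a^2\omega/2$.}
This case includes every non-injective $H$. Take $J=\{1,\dots,q\}$, which does not contain $n$. Set $x_n:=\beta b$ with $b:=(a^2\omega/2)^{1/2}$, so that $b\tau_n\le1$.

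Under the adversary's noise, the only information about $\beta$ is a shift by $\beta b\tau_n$ in one standard Gaussian coordinate, and there is none if $\tau_n=0$. Every test for $\beta$ therefore errs with probability at least $\mathbb P(\N(0,1)>1)>1/7$. So the Bayes risk is at least $b^2/7$.

Under white noise, estimate $x_n$ by $\hat\beta b$. By \eqref{eq:test} and \eqref{eq:cost}, the risk is at most $81b^2/L$. The ratio of the two risks is at least $L/567$.

\medskip\noindent\emph{Case 2: $\omega_n<a^2\omega/2$.}
Now $H$ is injective, and $\Gamma_H(a)>1$ gives $B(a)>a^3\omega/2$. Write $i':=n+1-i$. The terms of $B(a)$ are nonincreasing in $i$; let $k$ be the number of positive ones. From $\omega_{k'}>a^2\omega_k$ we get $k<k'$. We also get $\omega_k<\omega_n/a^2<\omega$, and hence $k<a^2$.

Put $l:=\lceil k/4\rceil$ and $\Theta:=\sum_{i\le l}\omega_{i'}$. Then
\begin{equation}\label{eq:Theta}
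\Theta\ge\frac{B(a)}4>\frac{a^3\omega}{8},\qquad \sum_{i\le l}\omega_i\le\frac{\Theta}{a^2}.
\end{equation}
Since $2l\le a^2/2+1$, we can choose $J$ disjoint from the $2l$ distinct indices $i,i'$ with $i\le l$. For each $i\le l$, take an independent standard Gaussian $\gamma_i$ and set
\[
y_i=\frac{\sqrt a}{2}\gamma_i,\qquad y_{i'}=\frac{\beta}{a}\,y_i,\qquad
\operatorname{Cov}(W_i,W_{i'})=\frac14\begin{pmatrix}3&-\beta\\-\beta&3\end{pmatrix}.
\]
The noise is independent across these pairs, and its covariance has eigenvalues $\frac12$ and $1$.

Given $\beta$, the covariance of $y_i$ and $y_{i'}$ is $\beta/4$, and the noise cancels it. Thus $v$ has the same law for both signs, and
\[
\E[y_{i'}\mid v,\beta]=\frac{\beta}{a+3}\,v_i+\frac{1}{3a+1}\,v_{i'}.
\]
As $\beta$ is independent of $v$, the first term is orthogonal to every function of $v$. Its second moment is $1/(4(a+3))\ge1/(7a)$. So the Bayes risk is at least $\Theta/(7a)$.

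Under white noise, estimate $y_i$ by $v_i$ and $y_{i'}$ by $\hat\beta v_i/a$. The mean squared errors are $\alpha$ and $\alpha/a^2+\mathbb P(\hat\beta\ne\beta)/a$. By \eqref{eq:test}--\eqref{eq:Theta}, the total risk is at most
\[
\frac{4\Theta}{aL}+\frac{\Theta}{aL}+\frac{21\,\Theta}{aL}=\frac{26\,\Theta}{aL}.
\]
The ratio of the two risks is at least $L/182$.

\medskip\noindent\emph{Meeting the budget.}
Let $\mu$ and $g$ be the prior and the white-noise estimator just constructed. Consider $\mu_R:=\vartheta\mu+(1-\vartheta)\delta_{x_R}$ with $x_R=(R,0,\dots,0)$, and let the adversary use $\Sigma=0$ at $x_R$. For a small enough $\vartheta>0$, independent of $R$, the budget is respected. Hence $V_\varepsilon(\mu_R)$ is at least $\vartheta$ times the Bayes risk bounded above.

Under white noise, return $x_R$ if $v_1>R\tau_1/2$, and $g(v)$ otherwise. The map $g$ grows at most linearly, and the wrong component is selected with probability exponentially small in $R^2$. So, as $R\to\infty$, the risk of this estimator tends to $\vartheta$ times that of $g$. We conclude that
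\[
\Lambda(H,\alpha)\ge\frac{L}{567}\ge\frac{a(H)}{1000\,\alpha}.\qedhere
\]
\end{proof}

\begin{remark}
If $\varepsilon\ge\tr M$, the last step is not needed, and the adversary uses only two covariances $\Sigma_\pm$ with $M/2\preceq\Sigma_\pm\preceq M$. For any $G$, the risks under the two constant choices $\Sigma_+$ and $\Sigma_-$ add up to at least the risk under $\Sigma_\beta$. So, up to a factor $2$, the lower bound also holds when the covariance does not depend on the signal and is known to within a factor $2$.
\end{remark}

\section{A Matching Reconstruction}\label{sec:upper}
We reconstruct the signal one block of coordinates at a time. Fix an integer $a\ge1$ and a random vector $y\in\R^n$ whose law $\nu$ has finite second moment. With $Z\sim\N(0,64a\,\Id)$ independent of $y$, define
\[
e_i:=\E\big(y_i-\E[y_i\mid y+Z]\big)^2,\qquad e(I):=\sum_{i\in I}e_i .
\]
The following estimate is proved in Appendix~\ref{app}.

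\begin{proposition}[Block estimate]\label{prop:block}
Let $I,E,F\subset\{1,\dots,n\}$ satisfy $I\cap E=\emptyset$ and $|E|,|F|\le a^2$. There are Borel maps $G_I:\R^n\to\R^I$ and $\psi:\R^n\to[0,\infty]$ such that
\[
\E_W\|G_I(y+W)-y_I\|^2\le\psi(y)
\]
for every $y\in\R^n$ and every centered Gaussian $W$ with covariance at most $\Id$, and
\[
\int\psi\,d\nu\le C\Big(e(I)+\frac{e(E^c)}{a^2}+\frac{\min\{|I|,|E|\}}{a^3}\,e(F^c)\Big).
\]
\end{proposition}

Enlarging $E$ decreases the second term and increases the third. Choosing $E$ separately for each scale of singular values produces the sum in \eqref{eq:threshold}.

\begin{theorem}[Upper bound]\label{thm:upper}
For every integer $a\ge1$, we have $\Lambda(H,64a)\le C\,(1+\Gamma_H(a))$.
\end{theorem}

\begin{proof}
Suppose first that $a^2>\rank H$. Let $g$ be the posterior mean of $x$ under the noise $\zeta\sim\N(0,64a\,\Id)$, and let $\Pi$ be the orthogonal projection onto the range of $H$. Set $G(v):=\E_\zeta\,g(\Pi v+\zeta)$. This is well defined, because $g$ is square integrable for $\N(Hx,64a\,\Id)$ for some $x$, and hence integrable for all translates of that law. Lemma~\ref{lem:smooth}(i), with $U=\Pi W$ and $f(z)=\|g(Hx+z)-x\|$, gives $V_\varepsilon(\mu)\le2\mmse(\mu,64a)$.

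If $a^2\le\rank H<n$, there is nothing to prove. So let $H$ be injective and $a^2\le n$. We discard the measurement coordinates outside the range of $H$. Under white noise they are independent of everything else, so
\[
\mathcal M:=\mmse(\mu,64a)=\sum_i\omega_ie_i.
\]
Take $F:=\{1,\dots,a^2\}$, and for $j\in\mathbb Z$ let
\[
I_j:=\{i:\ 2^j\le\omega_i<2^{j+1}\},\qquad E_j:=\{i\in F:\ 2a^2\omega_i\le2^j\},\qquad r_j:=\min\{|I_j|,|E_j|\}.
\]
The sets $I_j$ and $E_j$ are disjoint. Apply Proposition~\ref{prop:block} to each nonempty $I_j$, and divide the estimate of $y_i$ by $\tau_i$. With sums running over these $j$, we obtain
\begin{equation}\label{eq:sum}
V_\varepsilon(\mu)\le C\sum_j2^j\Big(e(I_j)+\frac{e(E_j^c)}{a^2}+\frac{r_j}{a^3}\,e(F^c)\Big).
\end{equation}

The first terms satisfy $\sum_j2^je(I_j)\le\mathcal M$. For the second terms, note that $2^j\le\omega_n$, and that $2^j<2a^2\omega_i$ whenever $i\in F\setminus E_j$. Summing geometric series gives
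\[
\frac1{a^2}\sum_j2^je(E_j^c)\le4\mathcal M+\frac{2\omega_n}{a^2}\,e(F^c).
\]
For the third terms, $l\le r_j$ implies $2a^2\omega_l\le2^j\le\omega_{n+1-l}$. Therefore
\[
\sum_j2^jr_j\le\sum_{l=1}^n2\,\omega_{n+1-l}\,\mathbf 1\{2a^2\omega_l\le\omega_{n+1-l}\}\le4B(a).
\]
Finally, $e(F^c)\le\mathcal M/\omega_{a^2}$. Substituting into \eqref{eq:sum} yields $V_\varepsilon(\mu)\le C(1+\Gamma_H(a))\,\mathcal M$.
\end{proof}

Taking $a=a(H)$ and using the monotonicity of $\Lambda$ in $\alpha$ proves Theorem~\ref{thm:main}(ii).

\section{Applications to Inverse Problems}\label{sec:app}
We now evaluate $a(H)$ when $M$ is a multiple of the identity. The threshold does not change when $H$ is rescaled. If $H$ is not injective, it equals $\lfloor\sqrt{\rank H}\rfloor+1$. If $H$ is injective with condition number $\kappa=\tau_1/\tau_n$, then
\begin{equation}\label{eq:crude}
a(H)\le\min\{\lceil\kappa\rceil,\ \lfloor\sqrt n\rfloor+1\},
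\end{equation}
because $a\ge\kappa$ implies $B(a)=0$ and $\omega_n\le a^2\omega_1$.

\subsection{Mildly Ill-Posed Problems}
For polynomially decaying singular values, as for the diagonal operator of \cite[Section~5]{source}, the threshold is polynomially smaller than the bound \eqref{eq:crude}.

\begin{corollary}\label{cor:poly}
Let $p,c_1,c_2>0$, and suppose that $c_1i^{-p}\le\tau_i\le c_2i^{-p}$ for $i\le n$. Then
\[
a(H)\asymp n^{\theta(p)},\qquad \theta(p):=\frac{p(2p+1)}{4p^2+3p+1},
\]
with constants depending only on $p$, $c_1$ and $c_2$.
\end{corollary}

\begin{proof}
It suffices to consider large $n$. Fix $t>0$ and let $a=\lceil tn^{\theta(p)}\rceil$. Since $\theta(p)<1/2$, eventually $a^2\le n$, and then $a^2\omega_{a^2}\asymp a^{4p+2}$. Since $\theta(p)<p/(p+1)$, the number $k:=na^{-1/p}$ satisfies $k/a\to\infty$.

Every term of $B(a)$ is at most $\omega_n\asymp n^{2p}$. The $i$-th term is of this order when $i$ is below a small multiple of $k$, and it vanishes when $i$ exceeds a large multiple of $k$. Hence $B(a)/a\asymp n^{2p}k/a$, which dominates $\omega_n$. For all sufficiently large $n$ we get
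\[
\Gamma_H(a)\asymp n^{2p+1}a^{-(4p+3+1/p)}\asymp t^{-(4p+3+1/p)},
\]
with constants independent of $t$. This exceeds $1$ for small $t$ and is below $1$ for large $t$. The claim follows because $\Gamma_H$ is nonincreasing.
\end{proof}

\begin{example}[Differentiation]
The cumulative sum on $n$ grid points has singular values $\big(2\sin\frac{(2i-1)\pi}{4n+2}\big)^{-1}\asymp n/i$. So $p=1$ and $a(H)\asymp n^{3/8}$. Dropping the sum from \eqref{eq:threshold} would give $n^{1/3}$, while \eqref{eq:crude} gives $n^{1/2}$. The exponent is thus determined by the cancellation of correlations.
\end{example}

\begin{example}[Tomography]
With the standard weight on the data space, the Radon transform on the disk has singular values proportional to $(j+1)^{-1/2}$ with multiplicity $j+1$ \cite[Section~IV.3]{natterer}. Its restriction to the first $n$ singular functions has $p=1/4$, so $a(H)\asymp n^{3/16}$.
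\end{example}

\subsection{Deblurring and Severely Ill-Posed Problems}
There are two common situations in which \eqref{eq:crude} has the right order.

First, suppose that $\tau_{\lceil cn\rceil}\ge c\,\tau_1$ for a fixed $c\in(0,1)$. This holds for periodic convolution with a fixed finitely supported kernel on growing grids. If $a^2\le cn$ and $a<c\kappa$, then $a^2\omega_{a^2}<\omega_n$. Hence $a(H)\asymp\min\{\kappa,\sqrt n\}$.

Second, suppose that $\tau_{i+1}\le c\,\tau_i$ for a fixed $c<1$. For large $n$ and $a^2\le n/2$, we have $\omega_n\ge c^{-n}\omega_{a^2}>a^2\omega_{a^2}$. Hence $a(H)\asymp\sqrt n$, the largest order possible in dimension $n$.

\section{Conclusion}
For nonlinear reconstruction, the largest covariance in a Gaussian ambiguity set can be far from the least favorable one. The inflation needed to compensate is given, up to universal constants, by the spectral inequality \eqref{eq:threshold}. Above this level, the best error achievable by ordinary MSE training bounds the structured DRO value up to a constant, for every prior. Well below it, that error can underestimate the DRO value by a large factor.

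The result concerns the worst prior and population risks. A particular image distribution may need much less inflation, and we have neither optimized the constants nor addressed learning from finitely many samples. The proof of the upper bound uses the independence of uncorrelated Gaussian components. The threshold for sub-Gaussian noise, or for the Poisson family of \cite{source}, remains open.

\begin{thebibliography}{99}\small
\bibitem{baraud} Y.~Baraud, \emph{Confidence balls in Gaussian regression}, Ann. Statist., 32 (2004).
\bibitem{barbier} J.~Barbier, T.~Hou, M.~Mondelli, and M.~S\'aenz, \emph{The price of ignorance: how much does it cost to forget noise structure in low-rank matrix estimation?}, arXiv:2205.10009.
\bibitem{catoni} O.~Catoni, \emph{PAC-Bayesian Supervised Classification}, IMS Lecture Notes Monogr. Ser. 56, 2007.
\bibitem{cohen} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter, \emph{Certified adversarial robustness via randomized smoothing}, ICML, 2019.
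\bibitem{eldar} Y.~C. Eldar, A.~Ben-Tal, and A.~Nemirovski, \emph{Robust mean-squared error estimation in the presence of model uncertainties}, IEEE Trans. Signal Process., 53 (2005).
\bibitem{grozavescu} R.~D. Grozavescu and M.~Girolami, \emph{When noise estimation hides basis misspecification in repeated Bayesian inverse problems}, arXiv:2609.37762.
\bibitem{ingster} Yu.~I. Ingster and I.~A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.
\bibitem{kassam} S.~A. Kassam and H.~V. Poor, \emph{Robust techniques for signal processing: a survey}, Proc. IEEE, 73 (1985).
\bibitem{jitter} A.~Krainovic, M.~Soltanolkotabi, and R.~Heckel, \emph{Learning provably robust estimators for inverse problems via jittering}, arXiv:2307.12822.
\bibitem{leung} G.~Leung and A.~R. Barron, \emph{Information theory and mixing least-squares regressions}, IEEE Trans. Inform. Theory, 52 (2006).
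\bibitem{li} J.~Li, S.~Lin, J.~Blanchet, and V.~A. Nguyen, \emph{Tikhonov regularization is optimal transport robust under martingale constraints}, NeurIPS, 2022.
\bibitem{moitra} A.~Moitra, W.~Perry, and A.~S. Wein, \emph{How robust are reconstruction thresholds for community detection?}, STOC, 2016.
\bibitem{natterer} F.~Natterer, \emph{The Mathematics of Computerized Tomography}, Wiley--Teubner, 1986.
\bibitem{nguyen} V.~A. Nguyen, S.~Shafieezadeh-Abadeh, D.~Kuhn, and P.~Mohajerin Esfahani, \emph{Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization}, Math. Oper. Res., 48 (2023).
\bibitem{prasadan} A.~Prasadan and M.~Neykov, \emph{Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints}, arXiv:2412.03832.
\bibitem{vanhandel} R.~van Handel, \emph{On the subgaussian comparison theorem}, arXiv:2512.18588.
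\bibitem{source} F.~van Maarschalkerwaart, S.~Mukherjee, C.~Brune, and M.~Carioni, \emph{A distributionally robust framework for learned reconstructions in inverse problems}, arXiv:2606.30230.
\bibitem{padro} F.~van Maarschalkerwaart, S.~Mukherjee, M.~Sabat\'e Landman, C.~Brune, and M.~Carioni, \emph{Perturbation-aware distributionally robust optimization for inverse problems}, arXiv:2503.04646.
\bibitem{zhang} X.~Zhang, J.~Blanchet, Y.~Marzouk, V.~A. Nguyen, and S.~Wang, \emph{Distributionally robust Gaussian process regression and Bayesian inverse problems}, arXiv:2205.13111.
\end{thebibliography}

\appendix
\section{Proof of the Block Estimate}\label{app}
We use two ways of absorbing unknown noise. Averaging over added noise absorbs a component of rank at most $a^2$. The exponential form of a posterior absorbs a component of any rank, at a cost proportional to the Bayes errors of the coordinates it affects. Throughout, $\|u\|_T^2:=\langle u,Tu\rangle$ and
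\[
\mathcal E_\theta(w):=\exp\big(\langle\theta,w\rangle-\tfrac12\|\theta\|^2\big).
\]

\subsection{Averaging over added noise}
\begin{lemma}\label{lem:smooth}
Let $\zeta\sim\N(0,N)$, with $N$ diagonal and positive definite. Let $(U,w)$ be a centered Gaussian pair, independent of $\zeta$, with joint covariance at most $\Id$. Suppose that the covariance of $U$ has rank at most $r\le a^2$, and that $U_i=0$ whenever $N_{ii}<8a$.
\begin{enumerate}[label=(\roman*)]
\item For every Borel $f\ge0$,
\[
\E\big(\E_\zeta f(\zeta+U)\big)^2\le2\,\E f(\zeta)^2.
\]
\item Let $(\pi_z)$ be a kernel of finite measures with total masses $|\pi_z|$, and let $h(z,w):=\int\mathcal E_\theta(w)\,d\pi_z(\theta)$. Then
\[
\E\Big(\E_\zeta\sqrt{h(\zeta+U,w)}\Big)^2\le e^{r/(2a)}\,\E|\pi_\zeta|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be the law of $\zeta$. The density of $\zeta+u$ with respect to $\gamma$ is
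\[
L_u(z)=\exp\big(\langle u,N^{-1}z\rangle-\tfrac12\|u\|_{N^{-1}}^2\big).
\]

(i) The left-hand side equals $\iint f(z)f(z')k(z,z')\,d\gamma(z)\,d\gamma(z')$, where $k(z,z'):=\E[L_U(z)L_U(z')]$. If $U'$ is an independent copy of $U$, then
\[
\|k\|_{L^2(\gamma\otimes\gamma)}^2=\E e^{2\langle U',N^{-1}U\rangle}\le\E e^{2\|N^{-1}U\|^2}\le\E e^{\|U\|^2/(32a^2)}\le\Big(1-\frac1{16a^2}\Big)^{-r/2}\le4.
\]
The claim follows from the Cauchy--Schwarz inequality.

(ii) Let $\Pi$ be the orthogonal projection onto the range of the covariance of $U$, and put $b(z):=\Pi N^{-1}z$. Then $L_U(z)\le e^{\langle U,b(z)\rangle}$. The bound on the joint covariance gives, for every $\theta$,
\[
\E\big[L_U(z)L_U(z')\mathcal E_\theta(w)\big]\le e^{\|b(z)+b(z')\|^2/2}\le e^{\|b(z)\|^2+\|b(z')\|^2}.
\]
Integrating against $\pi_z$ and against $\pi_{z'}$, and applying Cauchy--Schwarz, we get
\[
\E\Big[L_U(z)L_U(z')\sqrt{h(z,w)h(z',w)}\Big]\le\sqrt{|\pi_z||\pi_{z'}|}\ e^{\|b(z)\|^2+\|b(z')\|^2}.
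\]
After integration in $z$ and $z'$, the left-hand side of (ii) is therefore at most
\[
\Big(\E\big[\sqrt{|\pi_\zeta|}\,e^{\|b(\zeta)\|^2}\big]\Big)^2\le\E|\pi_\zeta|\cdot\E e^{2\|b(\zeta)\|^2}.
\]
The covariance of $b(\zeta)$ is $\Pi N^{-1}\Pi\preceq\Pi/(8a)$. So the last factor is at most $(1-\frac1{2a})^{-r/2}\le e^{r/(2a)}$.
\end{proof}

\subsection{Perturbing a posterior}
For disjoint index sets $I$ and $E$, define diagonal matrices by
\[
T_{ii}:=\begin{cases}1/8,&i\in I,\\ 1/(32a),&i\notin I,\end{cases}\qquad
D_{ii}:=\begin{cases}0,&i\in E,\\ 4T_{ii}^2,&i\notin E,\end{cases}\qquad
N:=T^{-2}(T-D).
\]
Then $T-D\succeq T/2\succeq\Id/(64a)$, and $N_{ii}\ge16a$ for $i\notin I$. Let
\[
\rho_v(du)\ \propto\ \exp\big(-\tfrac12\|v-u\|_T^2\big)\,\nu(du)
\]
be the posterior for noise of covariance $T^{-1}$. Its mean grows at most linearly in $v$, since $\int\|v-u\|_T^2\,d\rho_v\le\int\|v-u\|_T^2\,d\nu$.

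The next three objects depend on the true signal $y$ and are used only in the analysis:
\[
\chi(u):=\tfrac12\|u-y\|_D^2,\qquad
\Phi(z):=\log\int e^{\chi}\,d\rho_{y+z},\qquad
p_z:=e^{\chi-\Phi(z)}\rho_{y+z}.
\]
Since $T-D\succ0$, we have $0\le\Phi<\infty$, and $p_z$ is a probability measure with $\int e^{-\chi}\,dp_z=e^{-\Phi(z)}$.

\begin{lemma}\label{lem:post}
\begin{enumerate}[label=(\roman*)]
\item If $y\sim\nu$ and $\xi\sim\N(0,N)$ are independent, then
\[
\E\int(u_i-y_i)^2\,dp_\xi(u)\le2e_i\quad\text{for all }i,\qquad
\E\Phi(\xi)\le e(I)+\frac{e(E^c)}{a^2}.
\]
\item There are vectors $\theta_z(u)$, measurable in $(y,z,u)$, such that for every $w$ vanishing on $E$,
\[
e^{\chi(u)/2}\,\rho_{y+z+w}(du)\le e^{2\Phi(z)}\,\mathcal E_{\theta_z(u)}(w)\,p_z(du).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $P:=T-D$ and $\eta:=P^{-1}T\xi$, so that $\eta\sim\N(0,P^{-1})$. Then
\[
p_\xi(du)\ \propto\ \exp\big(\langle P\eta,u-y\rangle-\tfrac12\|u-y\|_P^2\big)\,\nu(du).
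\]
This is the conditional law of $y$ given $y+\eta$. So the first expectation is twice the Bayes error for $y_i$ under the noise $\eta$. That error is at most $e_i$, because $P^{-1}\preceq64a\,\Id$.

By Jensen's inequality, $\Phi(\xi)=-\log\int e^{-\chi}\,dp_\xi\le\int\chi\,dp_\xi$. Hence $\E\Phi(\xi)\le\sum_iD_{ii}e_i$, which gives the second bound.

(ii) Let $\bar u$ be the mean of $\rho_{y+z}$. Let $\theta_z(u)$ be $T(u-\bar u)$ with its coordinates in $E$ set to zero. Then
\[
\rho_{y+z+w}(du)\ \propto\ e^{\langle\theta_z(u),w\rangle}\rho_{y+z}(du),
\]
and the normalizing constant is at least $1$ by Jensen's inequality. Thus
\[
\rho_{y+z+w}(du)\le\mathcal E_{\theta_z(u)}(w)\,\exp\big(\tfrac12\|\theta_z(u)\|^2+\Phi(z)-\chi(u)\big)\,p_z(du).
\]
The choice of $D$ gives $\|\theta_z(u)\|^2=\frac14\|u-\bar u\|_D^2\le\chi(u)+\chi(\bar u)$. Also $\chi(\bar u)\le\int\chi\,d\rho_{y+z}\le\Phi(z)$. So the exponent is at most $\frac32\Phi(z)-\frac12\chi(u)$, and the claim follows.
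\end{proof}

\subsection{Proof of Proposition~\ref{prop:block}}
Put $r:=\min\{|I|,|E|\}$, $A:=r/(2a)$ and $R:=8\sqrt A$. We first locate $y_I$ up to distance $R$, and then estimate it within the resulting ball. Fix $y$ and a centered Gaussian $W$ with covariance at most $\Id$. Until the last paragraph, all expectations are taken with $y$ fixed.

\paragraph{Step 1: Coarse reconstruction}
Use the objects above for the pair $(I,E)$, and define
\[
g(v):=\int u_I\,d\rho_v(u),\qquad G_1(v):=\E_\xi\,g(v+\xi),\qquad \xi\sim\N(0,N).
\]
We claim that
\begin{equation}\label{eq:coarse}
\E\big(\|G_1(y+W)-y_I\|-R\big)_+^2\le C\,\E\Phi(\xi).
\end{equation}

Let $\pi_z$ be the image of the measure $(1-e^{-\chi/2})\,p_z$ under $\theta_z$, and define $h$ as in Lemma~\ref{lem:smooth}(ii). Then
\[
|\pi_z|\le\int(1-e^{-\chi})\,dp_z=1-e^{-\Phi(z)}\le\Phi(z).
\]
Let $w$ vanish on $E$, and put $\Delta:=\|g(y+z+w)-y_I\|^2/64$. Since $D_{ii}=1/16$ on $I$, we have $\chi(u)/2\ge\|u_I-y_I\|^2/64$. Jensen's inequality and Lemma~\ref{lem:post}(ii) give
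\[
e^\Delta-1\le\int(1-e^{-\chi/2})\,e^{\chi/2}\,d\rho_{y+z+w}\le e^{2\Phi(z)}h(z,w).
\]
Hence $\Delta\le2\Phi(z)+A+\log(1+e^{-A}h(z,w))$, and so
\begin{equation}\label{eq:pointwise}
\|g(y+z+w)-y_I\|\le R+8\sqrt{2\Phi(z)}+8\sqrt{e^{-A}h(z,w)}.
\end{equation}

Next we split the noise. Set
\[
W':=\E[W\mid W_{I\cup E}]-\E[W\mid W_I],\qquad \widetilde W:=W-W'.
\]
These vectors are jointly Gaussian and uncorrelated. They are therefore independent, and each has covariance at most $\Id$. The vector $W'$ vanishes on $I$. It is a linear function of $W_E-\E[W_E\mid W_I]$, so its covariance has rank at most $|E|\le a^2$.

Write $\widetilde W=U+w$, where $U$ is supported on $E$ and $w$ on $E^c$. The pair $(U,w)$ has joint covariance at most $\Id$. Since $U_E=\E[W_E\mid W_I]$, the covariance of $U$ has rank at most $r$.

Write $\xi=\zeta+\zeta'$ with independent $\zeta,\zeta'\sim\N(0,N/2)$. Their variances are at least $8a$ outside $I$. Define
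\[
f(v):=\big(\E_\zeta\|g(v+\zeta)-y_I\|-R\big)_+ .
\]
By convexity, $(\|G_1(v)-y_I\|-R)_+\le\E_{\zeta'}f(v+\zeta')$. Apply Lemma~\ref{lem:smooth}(i) to $\zeta'$ and $W'$, conditionally on $\widetilde W$. This bounds the left-hand side of \eqref{eq:coarse} by $2\,\E f(y+\widetilde W+\zeta')^2$. By \eqref{eq:pointwise},
\[
f(y+\widetilde W+\zeta')\le8\,\E_\zeta\sqrt{2\Phi(\zeta+\zeta'+U)}+8\,\E_\zeta\sqrt{e^{-A}h(\zeta+\zeta'+U,w)}.
\]
Conditionally on $\zeta'$, apply part (i) of Lemma~\ref{lem:smooth} to the first term and part (ii) to the second. The factor $e^{r/(2a)}$ cancels $e^{-A}$. Both terms therefore have second moment at most $C\,\E\Phi(\xi)$, which proves \eqref{eq:coarse}.

\paragraph{Step 2: Fine reconstruction}
Now use the objects of Lemma~\ref{lem:post} for the pair $(\emptyset,F)$, and mark them with a circle. Define
\[
f^\circ(v):=\int\min\{\|u_I-y_I\|,2R\}\,d\rho^\circ_v(u),\qquad
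Q(z):=\int\|u_I-y_I\|^2\,dp^\circ_z(u).
\]
Split $W=U^\circ+w^\circ$ with $U^\circ:=\E[W\mid W_F]$. The two parts are independent, the covariance of $U^\circ$ has rank at most $a^2$, and $w^\circ$ vanishes on $F$.

Since $\E\,\mathcal E_\theta(w^\circ)\le1$ for every $\theta$, Lemma~\ref{lem:post}(ii) gives
\[
\E f^\circ(y+z+w^\circ)^2\le\min\big\{4R^2,\ e^{2\Phi^\circ(z)}Q(z)\big\}\le e^2Q(z)+4R^2\Phi^\circ(z).
\]
The last inequality follows by distinguishing $\Phi^\circ(z)\le1$ from $\Phi^\circ(z)>1$. Applying Lemma~\ref{lem:smooth}(i) to $\xi^\circ\sim\N(0,N^\circ)$ and $U^\circ$, conditionally on $w^\circ$, we get
\begin{equation}\label{eq:fine}
\E\big(\E_{\xi^\circ}f^\circ(y+W+\xi^\circ)\big)^2\le C\big(\E Q(\xi^\circ)+R^2\,\E\Phi^\circ(\xi^\circ)\big).
\end{equation}

\paragraph{Step 3: Combining the two}
Let $\mathcal P_v$ be the metric projection of $\R^I$ onto the closed ball of radius $R$ around $G_1(v)$. Define
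\[
G_I(v):=\E_{\xi^\circ}\int\mathcal P_v(u_I)\,d\rho^\circ_{v+\xi^\circ}(u).
\]
This map depends neither on $y$ nor on the covariance of $W$. The projection is nonexpansive and its range has diameter $2R$, so
\[
\|\mathcal P_v(u_I)-y_I\|\le\min\{\|u_I-y_I\|,2R\}+\big(\|G_1(v)-y_I\|-R\big)_+ .
\]
Averaging this inequality and using \eqref{eq:coarse} and \eqref{eq:fine}, we obtain
\[
\E\|G_I(y+W)-y_I\|^2\le C\big(\E\Phi(\xi)+\E Q(\xi^\circ)+R^2\,\E\Phi^\circ(\xi^\circ)\big)=:\psi(y).
\]

The function $\psi$ does not depend on the covariance of $W$. By Lemma~\ref{lem:post}(i), the $\nu$-integrals of the three expectations are at most $e(I)+e(E^c)/a^2$, $2e(I)$ and $e(F^c)/a^2$, respectively. Since $R^2=32r/a$, the proposition follows. \qed

\end{document}
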